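# The Existence-Duality Theorem Beyond Finite Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R$ be an ordered division ring, and let $A$ be a linear map into a space $R^{(I)}$ of finitely supported vectors. The associated primal-dual program asks to maximize $c(x)$ subject to $A(x)\le b$, and to minimize $y(b)$ subject to $y\circ A=c$, $y\ge0$. Chih proved the Farkas Lemma, Strong Duality and the Existence-Duality Theorem when $A$ splits into finite blocks, and asked for necessary and sufficient conditions.

We show that, for countable blocks and every $R$, Existence-Duality holds for all $b,c$ if and only if no nonempty set is the negative part of infinitely many signed circuits of the image of $A$. In every dimension, the same condition characterizes primal attainment for all data making both problems feasible.

Over $\mathbb R$ we also give a combinatorial condition that is sufficient for the Farkas Lemma to hold for all $c$. It is necessary for countable blocks. Under the axiom of constructibility it is necessary in every dimension, and the two conditions together then characterize Existence-Duality. A set-theoretic assumption cannot be avoided here: for one explicit real matrix with $\aleph_1$ rows, both the Farkas Lemma and Existence-Duality are independent of ZFC.

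## Notation and Conventions

| Symbol | Meaning |
|---|---|
| $R$ | an ordered division ring, not necessarily commutative |
| $Y=R^{(I)}$ | the left vector space with basis $(e_i)_{i\in I}$, ordered coordinatewise |
| $A:X\to Y$ | a linear map of left vector spaces |
| $V$ | the image $A(X)$ |
| $v^+,\ v^-$ | the sets $\{i:v_i>0\}$ and $\{i:v_i<0\}$ |
| $\operatorname{supp}v$ | $v^+\cup v^-$ |
| $V[J]$ | $\{v\in V:\operatorname{supp}v\subseteq J\}$ |
| $y(v)=\sum_i v_iy_i$ | the functional on $Y$ given by $y\in R^I$ |

A linear functional on a subspace of $Y$ is *positive* if it is nonnegative on the nonnegative vectors of that subspace. Finite sets count as countable.

# Chapter 1. Introduction

## 1.1 The Goal

Chih's dissertation [Chi13] carries the classical duality theorems to ordered division rings and to infinite programs that decompose into finite ones. Our goal is to find out which constraint maps obey these theorems when there is no such decomposition.

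## 1.2 An Example

**Problem 1.2.1 (A Mill with No Closing Date).** A mill can produce in each month $n=1,2,\dots$ and can store its output for later months. It has finitely many orders to fill exactly, and it seeks a cheapest plan.

A plan is a finitely supported flow in the network with production arcs $0\to n$ and storage arcs $n\to n+1$. Any two arcs lie on a common cycle of the underlying graph, so the program does not decompose. Nevertheless, we will see that it obeys the duality theorems for all costs and orders.

Now reverse the storage arcs, so that orders may be filled late instead of early. If production in month $n$ costs $1/n$ per unit and delay is free, there is no cheapest way to fill a nonzero order. The two networks have the same underlying graph. An exact criterion must therefore take signs into account.

## 1.3 General Framework

We use the programs of [Chi13, Chapters 4–6], omitting the additive constant in the objectives. For $b\in Y$ and a linear functional $c$ on $X$, they are

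$$
\text{(P)}\quad \max\{c(x):A(x)\le b\},\qquad\qquad
\text{(D)}\quad \min\{y(b):y\in R^I,\ y\ge0,\ y\circ A=c\}.
$$

Feasible solutions satisfy Weak Duality, since $y(b)-c(x)=y(b-A(x))\ge0$.

**Definition 1.3.1.** The map $A$ has the *Existence-Duality property* if, for all $b$ and $c$, one of the following holds:

1. Both problems are infeasible.
2. (P) is infeasible and (D) is unbounded.
3. (D) is infeasible and (P) is unbounded.
4. Both problems have optimal solutions, with equal values.

It has the *Farkas property* if (D) is feasible for every $c$ such that $A(x)\le0$ implies $c(x)\le0$.

Taking $b=0$ shows that the first property implies the second. The functionals $c$ in the second property vanish on $\ker A$, and they are exactly the maps $\varphi\circ A$ with $\varphi$ positive on $V$. Thus the Farkas property says that *every positive functional on $V$ has a positive extension to $Y$*. We use this as its definition for arbitrary subspaces of $Y$.

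**Definition 1.3.2.** The space $V$ has *finite blocks* (respectively *countable blocks*) if $I$ can be partitioned into finite (respectively countable) sets $I_k$ with $V=\bigoplus_kV[I_k]$.

In particular, every program with countably many constraints has countable blocks.

## 1.4 Earlier Results

For finite $I$, duality over ordered division rings is proved by Bartl [Bar07]; see [DK26] for formally verified finite results. In [Bar12] Bartl treats infinite systems under a constraint qualification.

Chih obtains both properties of Definition 1.3.1 for finite blocks [Chi13, Corollary 4.3.27, Theorems 5.3.7 and 6.4.4]. He phrases this hypothesis through linear dependence classes of rows, which give the blocks [Chi13, Remark 4.3.22]. His Chapter 8 asks for necessary and sufficient conditions for the Farkas Lemma and the duality results that follow from it.

Over $\mathbb R$, work going back to Kretschmer [Kre61] relates duality to closedness of auxiliary convex sets. Recent equivalences with closedness or separation conditions appear in [DGV25] and [KKM26]. These apply to general cones, but leave the task of deciding which matrices satisfy the conditions. Duality uniformly in the objective is studied for semi-infinite programs in [DJK83]. Bowler and Joó [BJ24] study a different Farkas alternative, between positive circuits and positive cocircuits of finitary oriented matroids.

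## 1.5 Summary of Results

**Definition 1.5.1.** A nonzero $v\in V$ of minimal support is *elementary*, and the pair $(v^+,v^-)$ is then a *circuit* with *negative part* $v^-$. We call $V$ *sign-finite* if every nonempty set is the negative part of only finitely many circuits.

A *slack vector* for $b$ is a vector $t\in b+V$ with $t\ge0$. It is *basic* if $V[\operatorname{supp}t]=0$.

**Theorem A (Existence-Duality Theorem).** *Let $R$ be any ordered division ring. Consider the following statements.*

- *(a) $A$ has the Existence-Duality property.*
- *(b) For all $b,c$ such that (P) and (D) are feasible, (P) has an optimal solution.*
- *(c) Every $b\in Y$ has only finitely many basic slack vectors.*
- *(d) $V$ is sign-finite.*

*Then (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c) $\Leftrightarrow$ (d). If $V$ has countable blocks, all four statements are equivalent.*

Each circuit lies within one block. Finite blocks therefore imply (d), and Theorem A contains Chih's theorem.

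**Definition 1.5.2.** A set $J\subseteq I$ is a *face* if $v\in V$ and $v^-\subseteq J$ imply $\operatorname{supp}v\subseteq J$. Intersections of faces are faces. Write $\operatorname{cl}(Z)$ for the least face containing $Z$, and put $I^\circ=\operatorname{cl}(\emptyset)$.

A *flag* from $J$ to $J'$ is a nondecreasing chain of faces $(J_\xi)_{\xi\le\tau}$, indexed by ordinals, such that:

- $J_0=J$ and $J_\tau=J'$;
- unions are taken at limit ordinals;
- every $J_{\xi+1}\setminus J_\xi$ is finite.

We call $V$ *layered* if there is a flag from $I^\circ$ to $I$.

**Theorem B (Real Programs).** *Let $R=\mathbb R$.*

1. *If $V$ is layered, then $A$ has the Farkas property. If $V$ is also sign-finite, then $A$ has the Existence-Duality property.*
2. *Suppose $V$ has countable blocks. Then $A$ has the Farkas property if and only if $V$ is layered, if and only if $\operatorname{cl}(F)\setminus I^\circ$ is finite for every finite $F\subseteq I$.*
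3. *Assume the axiom of constructibility, and let $I$ be arbitrary. Then $A$ has the Farkas property if and only if $V$ is layered. It has the Existence-Duality property if and only if $V$ is layered and sign-finite.*

Example 5.4.1 shows, for every $R$, that the countability hypothesis in Theorem A cannot be deleted. Theorem 5.4.2 shows that the equivalences in Theorem B(3) cannot be proved in ZFC, provided ZFC is consistent.

# Chapter 2. Circuits and Slack Vectors

## 2.1 Introduction

In this chapter and the next, $R$ is any ordered division ring. We first relate circuits to basic slack vectors.

## 2.2 Tools

The next two lemmas are classical over $\mathbb R$; see [Roc69] and [Sch86]. We include proofs that do not use commutativity. Say that $z$ *conforms* to $v$ if $z^+\subseteq v^+$ and $z^-\subseteq v^-$.

**Lemma 2.2.1 (Conformal Decomposition).** *Every $v\in V$ is a finite sum of elementary vectors conforming to $v$.*

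*Proof.* Suppose $\operatorname{supp}z\subseteq\operatorname{supp}v$ and some ratio $v_iz_i^{-1}$ with $i\in\operatorname{supp}z$ is positive. Let $\theta(z)$ be the least positive such ratio. Since $v_i-\theta z_i=(v_iz_i^{-1}-\theta)z_i$, the vector $v-\theta(z)z$ conforms to $v$ and has smaller support.

If $v\ne0$ is not elementary, choose $0\ne z\in V$ with $\operatorname{supp}z\subsetneq\operatorname{supp}v$, signed so that $\theta(z)$ exists. Then $v'=v-\theta(z)z$ is nonzero, and

$$v=\theta(v')v'+\bigl(v-\theta(v')v'\bigr)$$

is a sum of two conforming vectors of smaller support. Induction completes the proof. ∎

**Lemma 2.2.2.** *Let $\gamma$ be a functional on $Y$ whose restriction to $V$ is positive. For every slack vector $t$ for $b$, there is a basic slack vector $u$ for $b$ with $\gamma(u)\le\gamma(t)$.*

*Proof.* If $t$ is not basic, take $0\ne v\in V[\operatorname{supp}t]$. We can choose its sign so that $\gamma(v)\le0$ and $v^-\ne\emptyset$. Indeed, $\gamma(v)<0$ forces $v^-\ne\emptyset$, and if $\gamma(v)=0$ both signs are available.

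Put $\theta=\min_{i\in v^-}t_i(-v_i)^{-1}$. Then $t+\theta v$ is a slack vector of smaller support and no larger $\gamma$-value. Repeat until the vector is basic. ∎

We will also use an immediate consequence of the definition. If $t,u$ are slack vectors for $b$, $u$ is basic, and $\operatorname{supp}t\subseteq\operatorname{supp}u$, then $t=u$. In particular, a basic slack vector for $b$ is determined by its support.

## 2.3 Sign-Finite Spaces

**Proposition 2.3.1.** *The space $V$ is sign-finite if and only if every $b$ has finitely many basic slack vectors.*

*Proof.* Suppose $V$ is sign-finite. Fix a slack vector $t$ for $b$, if there is one, and let $u$ be any basic slack vector for $b$. Decompose $u-t$ by Lemma 2.2.1. Every summand $z$ has $z^+\subseteq\operatorname{supp}u$ and $z^-\subseteq\operatorname{supp}t$. Since $u$ is basic, $z^-\ne\emptyset$.

Only finitely many circuits have a nonempty negative part contained in $\operatorname{supp}t$. Hence $\operatorname{supp}u$ lies in a finite set independent of $u$, and there are finitely many $u$.

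Conversely, let $N$ be finite and nonempty, and put $b=\sum_{i\in N}e_i$. For elementary $v$ with $v^-=N$, set

$$u=b+\theta v,\qquad \theta=\min_{i\in N}(-v_i)^{-1}.$$

This is a slack vector whose support is a proper subset of $\operatorname{supp}v$, so it is basic. Moreover $\operatorname{supp}u\setminus N=v^+$. Distinct circuits with negative part $N$ thus give distinct basic slack vectors for $b$. ∎

**Proposition 2.3.2.** *Let $V$ be sign-finite and $F\subseteq I$ finite. Every subspace $V'$ with $V\subseteq V'\subseteq V+R^{(F)}$ is sign-finite.*

*Proof.* If $z\ge0$ is elementary in $V$ and $z_i=1$, then $z-e_i$ is a basic slack vector for $-e_i$. By Proposition 2.3.1, only finitely many circuits of $V$ with empty negative part meet $F$.

Let $v'$ be elementary in $V'$, with negative part $N\ne\emptyset$. Choose $v\in V$ agreeing with $v'$ outside $F$, and decompose $v$ in $V$ by Lemma 2.2.1. No summand $z$ is nonnegative with support disjoint from $F$, because then

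$$\operatorname{supp}z\subseteq(v')^+\subsetneq\operatorname{supp}v',$$

contrary to minimality.

So each summand either has a nonempty negative part contained in $N\cup F$, or is nonnegative and meets $F$. There are finitely many circuits of these two kinds. Hence $\operatorname{supp}v'$ lies in a finite set depending only on $N$ and $F$. ∎

## 2.4 Conclusion

Statements (c) and (d) of Theorem A are equivalent, and they persist when finitely many vectors are adjoined to $V$.

# Chapter 3. The Existence-Duality Theorem

## 3.1 Introduction

We extend positive functionals one dimension at a time, as in the proof of M. Riesz's extension theorem. That proof takes a supremum at each step. Sign-finiteness makes the supremum a maximum, so no completeness of $R$ is needed.

## 3.2 Sufficiency

**Lemma 3.2.1 (One-Step Extension).** *Let $V$ be sign-finite, let $\varphi$ be positive on $V$, and suppose some $v\in V$ satisfies $v\le b$. Then*

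$$m=\max\{\varphi(v):v\in V,\ v\le b\}$$

*exists, and $\varphi$ has a positive extension $\psi$ to $V+Rb$ with $\psi(b)=m$.*

*Proof.* Extend $\varphi$ to any linear functional $\gamma$ on $Y$. Since $\varphi(v)=\gamma(b)-\gamma(b-v)$, we must minimize $\gamma$ over the slack vectors for $b$. A minimum exists by Lemma 2.2.2 and Proposition 2.3.1. Let $v^*\le b$ attain $m$.

If $b\in V$, positivity gives $m=\varphi(b)$. Otherwise define $\psi(v+rb)=\varphi(v)+rm$. To check positivity, let $v+rb\ge0$ and scale so that $r\in\{0,1,-1\}$.

- If $r=0$, then $\varphi(v)\ge0$.
- If $r=1$, then $-v\le b$, so $\varphi(v)+m\ge0$.
- If $r=-1$, then $v\ge b\ge v^*$, so $\varphi(v)-m\ge0$. ∎

The lemma always applies to $b=e_i$, because $0\le e_i$.

**Proposition 3.2.2.** *A sign-finite space with countable blocks has the Farkas property.*

*Proof.* Each $V[I_k]$ is sign-finite, and positive extensions on the separate blocks combine to one on $Y$. So we may assume $I=\{i_1,i_2,\dots\}$ is countable.

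Each $V_n=V+Re_{i_1}+\dots+Re_{i_n}$ is sign-finite by Proposition 2.3.2. Lemma 3.2.1 extends a positive functional from $V_n$ to $V_{n+1}$. The union of these extensions is a positive functional on $Y$. ∎

**Proposition 3.2.3.** *Suppose $V$ is sign-finite and $V+R^{(F)}$ has the Farkas property for every finite $F$. Then $A$ has the Existence-Duality property.*

*Proof.* Fix $b,c$ and put $F=\operatorname{supp}b$. Every positive functional on $V+Rb$ extends positively to $Y$. To see this, adjoin the vectors $e_i$, $i\in F$, by Proposition 2.3.2 and Lemma 3.2.1, and then use the hypothesis. There are three cases.

*Case 1: (P) is infeasible.* Then $b\notin V$, and no vector $v+rb$ with $v\in V$ and $r>0$ is nonnegative. So $v+rb\mapsto-r$ is a positive functional. Extend it to $w\ge0$, with $w\circ A=0$ and $w(b)=-1$.

If $y$ is feasible for (D), then so is $(y_i+w_is)_i$ for every $s\ge0$, with value $y(b)-s$. Hence (D) is infeasible or unbounded.

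*Case 2: (P) is feasible, and some $x$ has $A(x)\le0$ and $c(x)>0$.* Adding positive multiples of $x$ shows that (P) is unbounded. By Weak Duality, (D) is infeasible.

*Case 3: (P) is feasible, and there is no such $x$.* Then $c=\varphi\circ A$ with $\varphi$ positive. Lemma 3.2.1 gives an optimal solution of (P), of value $m$, and a positive extension of $\varphi$ to $V+Rb$ with value $m$ at $b$. A further positive extension $y$ to $Y$ is feasible for (D), and $y(b)=m$. It is optimal by Weak Duality. ∎

## 3.3 Necessity

**Proposition 3.3.1.** *Let $u^1,u^2,\dots$ be distinct basic slack vectors for $b$. There is $\gamma\in R^I$ with $\gamma\ge0$ such that every slack vector $t$ for $b$ satisfies $\gamma(u^n)<\gamma(t)$ for some $n$.*

*Proof.* **Countable $I$.** Pass to a subsequence in which each index belongs either to all but finitely many of the supports, or to only finitely many. Let $S$ be the set of indices of the first kind.

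No basic slack vector $z$ for $b$ is supported in $S$. Otherwise $\operatorname{supp}z\subseteq\operatorname{supp}u^n$, and hence $z=u^n$, for all large $n$.

Enumerate all basic slack vectors for $b$ as $z^1,z^2,\dots$. Set $\gamma_i=0$ on $S$. We assign strictly positive values outside $S$ in stages, finitely many at each stage.

At stage $k$, give the value $1$ to every unassigned index of $\operatorname{supp}z^k$. This determines $\delta=\gamma(z^k)>0$. Choose $n$ so large that the nonempty set $D=\operatorname{supp}u^n\setminus S$ has no assigned index. Put

$$\gamma_i=\tfrac12\Bigl(\sum_{j\in D}u^n_j\Bigr)^{-1}\delta\qquad(i\in D).$$

Then $\gamma(u^n)=\delta/2<\gamma(z^k)$.

After all stages, give any remaining indices the value $1$. By Lemma 2.2.2, each slack vector $t$ has $\gamma(t)\ge\gamma(z^k)$ for some $k$, which proves the claim.

**Arbitrary $I$.** Let $J=\bigcup_n\operatorname{supp}u^n$. Replace $b$ by $u^1$, which does not change the slack vectors. Write $a_i$ for the image of $e_i$ in $Y/V$.

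Form the countable set $\tilde J=J\sqcup\{\bar j:j\in J\}$, and define

$$\sigma:R^{(\tilde J)}\to Y/V,\qquad \sigma(e_j)=a_j,\quad \sigma(e_{\bar j})=-a_j.$$

Put $\tilde V=\ker\sigma$. Since $\tilde V[J]=V[J]$, the $u^n$ are basic slack vectors for $b$ with respect to $\tilde V$. Let $\tilde\gamma$ be given by the countable case.

Choose a linear projection $\pi$ of $Y/V$ onto the image of $\sigma$. For each $i\in I$, choose $s^i\ge0$ with $\sigma(s^i)=\pi(a_i)$, taking $s^j=e_j$ for $j\in J$. This is possible because both $a_j$ and $-a_j$ are available.

The linear map $T$ with $T(e_i)=s^i$ preserves order, fixes $R^{(J)}$ pointwise, and maps $V$ into $\tilde V$. It therefore sends slack vectors for $b$ to slack vectors for $b$, and it fixes each $u^n$. Take $\gamma=\tilde\gamma\circ T$. ∎

## 3.4 The Theorem

*Proof of Theorem A.* Clearly (a) implies (b). Proposition 2.3.1 gives (c) $\Leftrightarrow$ (d). If $y$ is feasible for (D), then $y|_V$ is positive, so Lemma 3.2.1 gives (d) $\Rightarrow$ (b).

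If (c) fails for some $b$, take $\gamma$ from Proposition 3.3.1 and put $c=\gamma\circ A$. Then (P) is feasible, and $\gamma$ is feasible for (D). But $c(x)=\gamma(b)-\gamma(b-A(x))$ has no maximum on the feasible set. Thus (b) implies (c).

Finally, suppose (d) holds and the blocks are countable. Every $V+R^{(F)}$ with $F$ finite splits along the same blocks, and is sign-finite by Proposition 2.3.2. Propositions 3.2.2 and 3.2.3 give (a). ∎

**Corollary 3.4.1 (Networks).** *Let $I$ be the arc set of a countable directed graph, and let $V$ be its space of finitely supported circulations over $R$. Existence-Duality holds if and only if there are only finitely many directed paths from any one vertex to any other.*

*Proof.* The slack vectors for $b$ are the finitely supported nonnegative flows with the same net supplies as $b$. Such a flow is basic exactly when its support is a forest. Unit flows along the directed paths between two fixed vertices are therefore basic slack vectors for a single $b$.

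Conversely, a basic flow decomposes into flows along directed paths between the finitely many vertices of nonzero net supply. If there are finitely many such paths, there are finitely many possible supports. Apply Theorem A. ∎

## 3.5 Conclusion

For countable blocks, Existence-Duality depends only on the signed circuits. In Problem 1.2.1, the storage network has the property and the reversed network does not.

# Chapter 4. The Farkas Lemma over the Reals

## 4.1 Introduction

The Farkas property can hold without primal attainment, so it needs its own criterion. Section 4.2 applies to any $R$. From Section 4.3 through Section 5.3 we take $R=\mathbb R$.

## 4.2 Tools

**Lemma 4.2.1.** *For every $Z\subseteq I$,*

$$\operatorname{cl}(Z)=Z\cup\bigcup\{\operatorname{supp}v:v\in V,\ v^-\subseteq Z\}.$$

*Proof.* Call the right side $J$. Every face containing $Z$ contains $J$, so it suffices to show that $J$ is a face.

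Let $v\in V$ with $v^-\subseteq J$. For each $i\in v^-\setminus Z$, choose $z^i\in V$ with $(z^i)^-\subseteq Z$ and $z^i_i=-v_i$. The negative part of $v+\sum_iz^i$ lies in $Z$. So this vector and all the $z^i$ are supported in $J$, and therefore $v$ is too. ∎

In particular, $I^\circ$ is the union of the supports of the nonnegative vectors of $V$. Since supports are finite, $\operatorname{cl}(Z)$ is the union of the closures of the finite subsets of $Z$. Likewise, the union of a nonempty chain of faces is a face.

We call a well-ordered chain *continuous* if it takes unions at limits. Flags may be concatenated along a continuous chain of faces. Intersecting a flag with a face gives another flag.

## 4.3 Dominating Pairs

Let $W[J]\subseteq\mathbb R^J$ be the annihilator of $V[J]$. For $J\subseteq J'$, every $w\in W[J]$ extends to an element of $W[J']$. Indeed, $w$ on $\mathbb R^{(J)}$ and the zero functional on $V[J']$ agree on the intersection of their domains.

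**Definition 4.3.1.** A pair of faces $J\subseteq J'$ is *dominating* if, for every $\gamma\in\mathbb R^{J'\setminus J}$, some $w\in W[J']$ vanishes on $J$ and satisfies $w\ge\gamma$ on $J'\setminus J$.

By restriction, if $(J,J')$ is dominating, then so is $(J,H)$ for each face $H$ between $J$ and $J'$.

We use two classical facts.

- **Riesz–Kantorovich extension** [AB06, Chapter 8]. If each vector of a real vector lattice is bounded above by a vector of a given subspace, then every positive functional on that subspace has a positive extension.
- **Gordan's theorem** [Sch86, Section 7.8]. If $D$ is finite, a subspace of $\mathbb R^D$ with no nonzero nonnegative vector is orthogonal to a strictly positive vector.

**Proposition 4.3.2.** *The space $V$ has the Farkas property if and only if $(I^\circ,I)$ is dominating.*

*Proof.* Assume the Farkas property. Given $\gamma$ on $I\setminus I^\circ$, extend it by zero. The functional $-\gamma|_V$ vanishes on the nonnegative vectors of $V$, so it is positive and has an extension $y\ge0$. Since $y$ also vanishes on those vectors, $y_i=0$ for $i\in I^\circ$. Then $w=y+\gamma$ is as required.

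Conversely, let $(I^\circ,I)$ be dominating and let $\varphi$ be positive on $V$. By Lemma 4.2.1, each vector of $\mathbb R^{(I^\circ)}$ is bounded above by a vector of $V[I^\circ]$. Hence $\varphi|_{V[I^\circ]}$ extends positively to $\mathbb R^{(I^\circ)}$.

This extension agrees with $\varphi$ on the intersection of their domains, so the two have a common linear extension $z$ to $Y$. Choose $w\in W[I]$ vanishing on $I^\circ$, with $w\ge-z$ elsewhere. Then $z+w\ge0$ extends $\varphi$. ∎

**Lemma 4.3.3.** *If there is a flag from $J$ to $J'$, then $(J,J')$ is dominating.*

*Proof.* Given $\gamma$, we construct compatible vectors $w^\xi\in W[J_\xi]$ with $w^\xi\ge\gamma$ on $J_\xi\setminus J$. Start with $w^0=0$. At limits take unions, which is legitimate because supports are finite.

At a successor step, let $D=J_{\xi+1}\setminus J_\xi$. Since $J_\xi$ is a face, no vector of $V[J_{\xi+1}]$ has a nonzero nonnegative restriction to $D$. Gordan's theorem gives $q\in W[J_{\xi+1}]$ that is zero on $J_\xi$ and strictly positive on $D$. Extend $w^\xi$ to an element of $W[J_{\xi+1}]$, and add a multiple of $q$ large enough to exceed $\gamma$ on the finite set $D$. ∎

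**Lemma 4.3.4.** *If $(J,I)$ is dominating and $F\subseteq I$ is finite, then $\operatorname{cl}(J\cup F)\setminus J$ is finite.*

*Proof.* Otherwise Lemma 4.2.1 gives distinct indices $i_1,i_2,\dots$ outside $J\cup F$, and vectors $v^n\in V$ with $(v^n)^-\subseteq J\cup F$ and $v^n_{i_n}=1$.

Put $M_n=1+\sum_{j\in F}|v^n_j|$. Let $\gamma_{i_n}=nM_n$, and let $\gamma$ vanish elsewhere. A vector $w$ as in Definition 4.3.1 is nonnegative and vanishes on $J$, so

$$0=w(v^n)\ge nM_n-M_n\sum_{j\in F}w_j.$$

This is false for large $n$. ∎

## 4.4 The Farkas Lemma

*Proof of Theorem B(1).* The first assertion follows from Lemma 4.3.3 and Proposition 4.3.2. For the second, by Proposition 3.2.3, it suffices to show that $V+\mathbb R^{(F)}$ is layered for every finite $F$.

The faces of this space are exactly the faces of $V$ containing $F$. Let $(J_\xi)$ be a flag for $V$ from $I^\circ$ to $I$. The sets $\operatorname{cl}(J_\xi\cup F)$ form a continuous chain from $\operatorname{cl}(F)$ to $I$.

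Each $(J_\xi,I)$ is dominating by Lemma 4.3.3. Hence $\operatorname{cl}(J_{\xi+1}\cup F)\setminus J_\xi$ is finite by Lemma 4.3.4, and the new chain is a flag. ∎

*Proof of Theorem B(2).* By Proposition 4.3.2 and Lemma 4.3.4, the Farkas property implies that $\operatorname{cl}(F)\setminus I^\circ$ is finite for finite $F$. In view of part (1), it remains to build a flag from this condition.

Well-order $I$ one block after another, giving each block order type at most $\omega$. Let $J_\xi$ be the closure of the first $\xi$ indices. Lemma 4.2.1 and the block decomposition give

$$\operatorname{cl}(Z)=\bigcup_k\operatorname{cl}(Z\cap I_k).$$

Therefore $J_{\xi+1}\setminus J_\xi\subseteq\operatorname{cl}(F)\setminus I^\circ$, where $F$ is a finite initial segment of the current block. So $(J_\xi)$ is a flag. ∎

**Example 4.4.1.** Chih's counterexample [Chi13, Example 4.3.5] has $I=\{0,1,\dots\}$ and $V=\{v:\sum_nv_n=0\}$. Here $I^\circ=\emptyset$ and $\operatorname{cl}(\{0\})=I$, so the Farkas property fails.

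Changing one sign gives $V=\{v:v_0=\sum_{n\ge1}v_n\}$. Now $I^\circ=I$, so the Farkas property holds. Existence-Duality still fails, because the elementary vectors $e_n-e_1$, $n\ge2$, have the same negative part.

## 4.5 Conclusion

For real programs with countable blocks, this determines exactly when the Farkas Lemma holds for every objective.

# Chapter 5. Programs of Arbitrary Dimension

## 5.1 Introduction

We now prove the converse of Lemma 4.3.3 under constructibility. The method is adapted from Shelah's solution of the Whitehead problem, which uses diamond at regular cardinals [She74] and compactness at singular cardinals [She75]. Our singular case follows the scheme in [Hod81] and [EM02, Chapter IV]. Lemma 5.2.1 is an analogue for faces of Hill's construction for abelian groups [Hil81].

## 5.2 Singular Cardinals

Let $(B_\xi)$ be a flag from $\emptyset$ to a face $B$, and put $D_\xi=B_{\xi+1}\setminus B_\xi$. A *marking* of the flag is a choice, for each $\xi$, of a complement $L_\xi$ of $V[B_\xi]$ in $V[B_{\xi+1}]$. By transfinite induction, $V[B]=\sum_\xi L_\xi$.

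Restriction to $D_\xi$ is injective on $L_\xi$, so $L_\xi$ is finite dimensional. For $i\in D_\xi$, the set

$$G(i)=D_\xi\cup\bigcup_{v\in L_\xi}\operatorname{supp}v$$

is therefore a finite subset of $B_{\xi+1}$. Call $Z\subseteq B$ *$G$-closed* if $G(i)\subseteq Z$ for all $i\in Z$. When a flag is prolonged, we keep the earlier $L_\xi$, and hence the earlier values of $G$.

**Lemma 5.2.1.** *Every $G$-closed set $Z$ is a face, and there is a flag from $Z$ to $B$.*

*Proof.* Each $D_\xi$ is contained in $Z$ or disjoint from it. Let $v\in V$ with $v^-\subseteq Z$. Since $B$ is a face, we can write $v$ as a finite sum $\sum_\xi v^\xi$ with $v^\xi\in L_\xi$. The terms with $D_\xi\subseteq Z$ are supported in $Z$. Let $v'$ be the sum of the other terms.

Suppose one of those other terms is nonzero, and let $\xi$ be the largest index of such a term. Then $v'\in V[B_{\xi+1}]$. On $D_\xi$, the vector $v'$ agrees with $v^\xi$, so it is nonzero there. It also agrees there with $v$, so it is nonnegative there. This contradicts the fact that $B_\xi$ is a face.

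Thus $v$ is supported in $Z$, and $Z$ is a face. The sets $Z\cup B_\xi$ are also $G$-closed, and they form the required flag. ∎

**Proposition 5.2.2 (Singular Compactness).** *Let $|I|=\lambda$ be singular. Suppose that $\emptyset$ is a face, that finite sets have finite closures, and that there is a flag from $\emptyset$ to every face of size less than $\lambda$. Then there is a flag from $\emptyset$ to $I$.*

*Proof.* Note that $|\operatorname{cl}(Z)|\le|Z|+\aleph_0$. For an infinite cardinal $\mu<\lambda$, call a face $H$ of size at most $\mu$ *$\mu$-pure* if there is a flag from $H$ to every face of size at most $\mu$ that contains $H$.

**Step 1: every set $Z$ of size at most $\mu$ lies in a $\mu$-pure face.** Otherwise we can build a continuous chain $(H_\alpha)_{\alpha<\mu^+}$ of faces of size at most $\mu$, all containing $Z$, with no flag from $H_\alpha$ to $H_{\alpha+1}$ for any $\alpha$.

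Its union $B$ has size at most $\mu^+<\lambda$. So there is a marked flag from $\emptyset$ to $B$, with map $G$. By regularity of $\mu^+$, for each $\alpha$ all the sets $G(i)$, $i\in H_\alpha$, lie in one later member of the chain. Iterating this $\omega$ times gives a $G$-closed member $H_\alpha$.

Lemma 5.2.1 gives a flag from $H_\alpha$ to $B$. Intersecting it with $H_{\alpha+1}$ yields a contradiction.

**Step 2: constructing the flag.** Let $\rho=\operatorname{cf}\lambda$. Choose a strictly increasing continuous sequence of cardinals $(\mu_\eta)_{\eta<\rho}$ with $\mu_0>\rho$ and supremum $\lambda$. Write $I=\bigcup_\eta Z_\eta$ with $|Z_\eta|=\mu_\eta$.

By recursion on $n<\omega$, simultaneously for all $\eta<\rho$, choose:

- a $\mu_\eta$-pure face $H^n_\eta\supseteq Z_\eta$;
- a surjection $h^n_\eta:\mu_\eta\to H^n_\eta$;
- a marked flag from $\emptyset$ to $H^n_\eta$, with map $G^n_\eta$.

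We require $H^{n+1}_\eta$ to contain:

1. $H^n_\zeta$ for all $\zeta\le\eta$;
2. $h^n_\zeta(\nu)$ for all $\zeta\ge\eta$ and $\nu<\mu_\eta$;
3. $G^n_{\eta+1}(i)$ for all $i\in H^n_\eta\cap H^n_{\eta+1}$.

These requirements involve at most $\mu_\eta$ indices, so Step 1 applies. Since $H^n_\eta$ is $\mu_\eta$-pure, we may also require the marked flag for $H^{n+1}_\eta$ to prolong the one for $H^n_\eta$.

Put $H_\eta=\bigcup_nH^n_\eta$. The successive prolongations give a marked flag from $\emptyset$ to $H_\eta$, with map $G_\eta=\bigcup_nG^n_\eta$. The faces $H_\eta$ cover $I$, and they form a chain by requirement 1.

The chain is continuous by requirement 2. Indeed, if $\zeta$ is a limit, any $\nu<\mu_\zeta$ is below some $\mu_\eta$ with $\eta<\zeta$, and then $h^n_\zeta(\nu)\in H_\eta$.

By requirement 3, $H_\eta$ is $G_{\eta+1}$-closed. Lemma 5.2.1 gives a flag from $H_\eta$ to $H_{\eta+1}$. Concatenate these flags after the flag from $\emptyset$ to $H_0$. ∎

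## 5.3 The Converse under Constructibility

Constructibility implies $2^{\aleph_0}=\aleph_1$. It also implies the following form of Jensen's diamond principle ([Jen72]; see [EM02, Chapter VI]).

> For every regular uncountable $\kappa$ and stationary $S\subseteq\kappa$, there are maps $g_\alpha:\alpha\to\alpha$, $\alpha\in S$, such that each $g:\kappa\to\kappa$ satisfies $g|_\alpha=g_\alpha$ for stationarily many $\alpha\in S$.

Composing with a surjection $\kappa\to\mathbb R$ gives the same statement for real-valued maps.

**Theorem 5.3.1.** *Assume the axiom of constructibility. If $(J,J')$ is dominating, there is a flag from $J$ to $J'$.*

*Proof.* We use induction on $\kappa=|J'\setminus J|$, for all spaces $V$ at once.

Let $U$ be the space of restrictions to $J'\setminus J$ of vectors of $V[J']$. A set $Z$ is a face of $U$ exactly when $J\cup Z$ is a face of $V$. A functional annihilates $U$ exactly when its extension by zero lies in $W[J']$. Replacing $V$ by $U$, we may therefore assume $J=\emptyset$ and $J'=I=\kappa$.

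By Lemma 4.3.4, finite sets have finite closures. If $\kappa$ is countable, the closures of initial segments form a flag. If $\kappa$ is singular, every pair $(\emptyset,H)$ with $H$ a face is dominating, so the induction hypothesis and Proposition 5.2.2 apply.

Let $\kappa$ be regular and uncountable, and call a face *small* if its size is less than $\kappa$. We build a continuous chain of small faces $(H_\alpha)_{\alpha<\kappa}$ and a set $S\subseteq\kappa$, starting with $H_0=\emptyset$.

- If $(H_\alpha,H)$ is not dominating for some small face $H\supseteq H_\alpha$, put $\alpha$ in $S$ and set $H_{\alpha+1}=\operatorname{cl}(H\cup\{\alpha\})$. Then $(H_\alpha,H_{\alpha+1})$ is not dominating either.
- Otherwise set $H_{\alpha+1}=\operatorname{cl}(H_\alpha\cup\{\alpha\})$.

The chain covers $I$, and $0\notin S$.

Suppose $S$ is stationary. Since $H_\alpha=\alpha$ on a closed unbounded set, $S'=\{\alpha\in S:H_\alpha=\alpha\}$ is stationary. Take real-valued diamond maps $(g_\alpha)_{\alpha\in S'}$.

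For each $\alpha\in S'$ with $g_\alpha\in W[H_\alpha]$, choose an extension $\tilde g_\alpha\in W[H_{\alpha+1}]$. Choose also a vector $\gamma^\alpha$ witnessing that $(H_\alpha,H_{\alpha+1})$ is not dominating. Define

$$\gamma=\tilde g_\alpha+\gamma^\alpha\quad\text{on }H_{\alpha+1}\setminus H_\alpha$$

for these $\alpha$, and put $\gamma=0$ elsewhere.

By hypothesis, some $w\in W[I]$ has $w\ge\gamma$. For some $\alpha\in S'$ we have $w|_{H_\alpha}=g_\alpha$, and in particular $g_\alpha\in W[H_\alpha]$. Then $w|_{H_{\alpha+1}}-\tilde g_\alpha$ lies in $W[H_{\alpha+1}]$, vanishes on $H_\alpha$, and is at least $\gamma^\alpha$ on $H_{\alpha+1}\setminus H_\alpha$. This contradicts the choice of $\gamma^\alpha$.

Thus there is a closed unbounded set $C\subseteq\kappa$ containing $0$ and disjoint from $S$. For consecutive elements $\alpha<\alpha'$ of $C$, the pair $(H_\alpha,H_{\alpha'})$ is dominating, and it has a flag by induction. Concatenate these flags. ∎

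*Proof of Theorem B(3).* Sufficiency is part (1). The Farkas property implies that $V$ is layered, by Proposition 4.3.2 and Theorem 5.3.1. Existence-Duality implies the Farkas property and, by Theorem A, sign-finiteness. ∎

## 5.4 Counterexamples

Let $R$ again be arbitrary. Given a simple graph, let $I$ consist of its vertices and edges, and let $X$ have a basis indexed by the edges. Let $A$ send the basis vector of the edge $pq$ to $e_p+e_q-e_{pq}$. This is the constraint map of fractional matching. Problem (D) is feasible exactly when there are vertex weights $y_p\ge0$ with

$$y_p+y_q\ge c_{pq}\quad\text{for every edge }pq.\tag{5.1}$$

For a vertex set $T$, let $\hat T$ consist of $T$ and the edges inside $T$. *The faces are exactly the sets $\hat T$.* The vectors $\pm(e_p+e_q-e_{pq})$ show that every face has this form. Conversely, suppose $A(x)^-\subseteq\hat T$ and $p\notin T$. The coordinates $x_{pq}$ are nonpositive and have nonnegative sum, so they all vanish. Hence $A(x)$ is supported in $\hat T$.

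It follows that finite sets have finite closures. A circuit lies in the closure of its negative part, so $V$ is sign-finite. Also $A(x)\le0$ forces $x=0$. The Farkas property therefore says that (5.1) is solvable for every $c$.

The two set-theoretic arguments below are familiar from the study of products of sequential fans; see [Gru80].

**Example 5.4.1 (Countability Cannot Be Deleted).** Let $\lambda$ be the cofinality of the ordered set $R$, and let $(r_\nu)_{\nu<\lambda}$ be increasing and cofinal in $R$. Take the complete graph on $\lambda^+$. Choose injections $f_\beta:\beta\to\lambda$, and put $c_{\alpha\beta}=r_{f_\beta(\alpha)}$ for $\alpha<\beta<\lambda^+$.

Suppose $y$ solves (5.1). For some $\nu$, the set $T=\{\alpha:y_\alpha\le r_\nu\}$ has size $\lambda^+$. Choose $\beta\in T$ with $|T\cap\beta|=\lambda$. The values $c_{\alpha\beta}$, $\alpha\in T\cap\beta$, are cofinal in $R$, yet all are at most $2r_\nu$. This is impossible.

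So over every $R$ there is a sign-finite space without the Farkas property.

Recall that the *bounding number* $\mathfrak b$ is the least size of a family of functions $\mathbb N\to\mathbb N$ that no single function eventually dominates. It is uncountable. The continuum hypothesis implies $\mathfrak b=\aleph_1$, while Martin's axiom with $2^{\aleph_0}>\aleph_1$ implies $\mathfrak b>\aleph_1$ [Bla10].

**Theorem 5.4.2.** *Let $R=\mathbb R$, and let $A$ come from the complete bipartite graph with sides of sizes $\aleph_0$ and $\aleph_1$. Then $V$ is sign-finite and not layered. Each of the Farkas and Existence-Duality properties holds if and only if $\mathfrak b>\aleph_1$.*

*Proof.* Sign-finiteness was shown above. Write $n$ for vertices of the countable side and $\beta$ for vertices of the other side.

Suppose there is a flag from $\emptyset$ to $I$, and mark it. Some countable $G$-closed set $Z$ contains all the vertices $n$. Every face properly containing $Z$ has a new vertex $\beta$, and hence infinitely many new edges. So there is no flag from $Z$ to $I$, contrary to Lemma 5.2.1. Thus $V$ is not layered.

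Suppose $\mathfrak b=\aleph_1$. Take a family $(f_\beta)$ witnessing this, and put $c_{n\beta}=f_\beta(n)$. If $y$ solved (5.1), then $n\mapsto\lceil y_n\rceil+n$ would eventually dominate every $f_\beta$. So both properties fail.

Suppose $\mathfrak b>\aleph_1$. By Proposition 3.2.3, it suffices to prove the Farkas property for $V+\mathbb R^{(F)}$ with $F$ finite. The least face of this space is some $\hat T\supseteq F$ with $T$ finite. We verify the condition of Proposition 4.3.2.

We may assume the given $\gamma$ is defined on all of $I$ and takes values in $\mathbb N$. Choose $g$ eventually dominating every function $n\mapsto\gamma_{n\beta}$, and put

$$z_n=\gamma_n+g(n),\qquad z_\beta=\gamma_\beta+\max_n\max\{0,\gamma_{n\beta}-g(n)\}.$$

Then $z_p\ge\gamma_p$ for every vertex, and $z_p+z_q\ge\gamma_{pq}$ for every edge.

Set $w_p=0$ for $p\in T$, and $w_p=z_p+\sum_{q\in T}z_q$ for the other vertices. On edges set $w_{pq}=w_p+w_q$. This $w$ annihilates $V+\mathbb R^{(F)}$, vanishes on $\hat T$, and is at least $\gamma$ elsewhere. ∎

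## 5.5 Conclusion

The equivalences of Theorem B(3) hold under constructibility and fail when $\mathfrak b>\aleph_1$. If ZFC is consistent, they are therefore independent of ZFC. So are the Farkas and Existence-Duality properties of the single matrix in Theorem 5.4.2, whose entries are $0$ and $\pm1$.

# Chapter 6. Future Direction

We have characterized the Farkas property by itself only over $\mathbb R$. Proposition 4.3.2 uses completeness of the order, and we do not give a corresponding characterization over $\mathbb Q$ or over a general ordered division ring. Over such rings, Theorem A settles primal attainment in every dimension, but leaves Existence-Duality open for uncountable blocks.

Sign-finiteness also makes sense for finitary oriented matroids. It is natural to ask whether it yields a duality theorem for those that are not representable.
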